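# Beyond the 3/4 Plateau: How RL Post-Training Achieves Full Transfer Without the Agreement Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) post-training can reuse a pre-trained chain of thought on a new task, but it is unclear when the transfer is complete. A recent effective theory (Anonymous, 2026) studies two dense parities on $d$ bits whose supports differ in $k$ coordinates. It shows that population rejection fine-tuning reaches accuracy $3/4$ with $\Theta(d^{k+1})$ features, and accuracy $1$ if the pre-trained policy is also noisy. We prove that neither the noise nor the degree-$k$ features are needed. Suppose every token is predicted from all monomials of a fixed degree $D\ge2$ or less in the input and the preceding tokens. For large $d$, the limiting accuracy is then $3/4$ if $k\le D$ and $1$ if $k>D$. The reason is that the accepted chains of thought cover only half of the inputs, and refitting extends them to the other half by a majority vote among features. We also prove a finite-sample guarantee. With $O(d)$ features per token and gradient descent on the ridge logistic loss, rejection fine-tuning reaches any fixed accuracy below $1$ from $\widetilde O(d^4)$ prompts in polynomial time, uniformly in $k$. Both analyses extend to general target parities.

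## 1 Introduction

Whether RL can teach a language model behavior that it lacked after pre-training is still debated. Anonymous (2026) introduced a setting in which this can be analyzed exactly. A base model occasionally produces a chain of thought (CoT) for one dense parity and otherwise guesses. It is then rewarded for a second, uncorrelated parity. The old CoT gives the new answer exactly when a degree-$k$ parity, the *agreement gate*, equals $+1$.

Their main result (Proposition 1 of that paper) has two cases. With features of degree $k+1$, the model learns to run the old CoT only on agreement inputs, and its accuracy tends to $3/4$. With linear features and $k\ge2$, it stays at $1/2$. Their Proposition 2 obtains accuracy $1$ by keeping the rich features and letting the base model flip its final answer at random. These statements concern exact population optimization, and sample and time complexity are left open. We ask:

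*Can RL post-training transfer completely from a noiseless base model, at a cost that does not grow with the size of the shift?*

**Our contributions.** We answer yes, for the same base policy, reward and RL objective.

- **Perfect accuracy from low-degree features (Theorem 1).** If each token can depend on the whole prefix, quadratic features give accuracy tending to $1$ for $k\ge3$, at an explicit geometric rate. For a fixed degree $D$, the limit is $3/4$ when $k\le D$ and $1$ when $k>D$.
- **General features and targets (Theorem 2).** For general monomial dictionaries and target parities, the limit is $1/2$, $3/4$ or $1$, apart from one degenerate case. It is determined by which decisions can see the gate and by the outcome of an explicit vote.
- **Finite samples and polynomial time (Theorem 3).** Transfer survives finite batches, positive regularization and inexact optimization.

| Result | Base policy | Features per token | Training | Accuracy |
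|---|---|---|---|---|
| Anonymous (2026), Prop. 1(i) | noiseless | $\Theta(d^{k+1})$ | population | $\to3/4$ |
| Anonymous (2026), Prop. 2 | noisy | $\Theta(d^{k+1})$ | population | $\to1$ |
| Theorem 1, $3\le k\le d/2-4$ | noiseless | $O(d^2)$ | population | $\to1$ |
| Corollary 1, $1\le k\le d/2-4$ | noiseless | $O(d)$ | polynomial time | $\ge1-\varepsilon$ |

## 2 Related Work

**Reinforcement learning in language models.** Yue et al. (2025) and Wu et al. (2025) give evidence that RL mostly concentrates on responses the base model already produces. Theoretical guarantees typically depend on such coverage. Rajaraman et al. (2026) analyze rejection fine-tuning from a reference model that covers correct traces. The rates of Barzilai et al. (2026) depend on the initial probability of each correct step. Mousavi-Hosseini and Erdogdu (2026) prove a worst-case barrier to leaving the base model's support when each prompt has a unique correct response. In our setting only a binary answer is checked, and the long responses learned on half of the inputs have base probability zero.

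**Learning parities with chain of thought.** Parities are hard for statistical queries (Blum et al., 1994) and easy with intermediate supervision (Malach, 2023; Kim and Suzuki, 2025). Tsilivis et al. (2026) prove a polynomial-time guarantee for STaR (Zelikman et al., 2022) when the target does not change and the reward checks the whole CoT. We use their linear architecture with a separate halting decision. The doubling of the odds of a long response also originates there. The closest work is Anonymous (2026), to whom we owe the transfer problem, the agreement gate, the covariate-shift interpretation and logistic coarsenings.

**Generalization to unseen inputs.** Abbe et al. (2022; 2023) study how implicit bias extends a Boolean function from part of the hypercube. That a strictly convex penalty weights identical features equally is the grouping effect of Zou and Hastie (2005). We apply these ideas to the holdout created by reward filtering. Our stability lemma is a standard self-concordance argument (Bach, 2010).

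## 3 Formal Setting

Let $d=2m$ with $m\ge3$, and let $x$ be uniform on $\{\pm1\}^d$. Write $\chi_A=\prod_{i\in A}x_i$ and $\chi_j=\chi_{[j]}$. The *trace* of $x$ is $(\chi_1,\dots,\chi_m)$. Let $\sigma$ be the sigmoid, $\psi(t)=\log(1+e^{-t})$, and $\operatorname{odds}(t)=t/(1-t)$.

**Pre-training.** The base policy $\pi_0$ outputs the trace with probability $p\in(0,1)$. Otherwise it outputs one uniform sign.

**Post-training.** The reward $r$ is $1$ if the last sign of the response equals $\chi_T(x)$, and $0$ otherwise. Here $T\subseteq[d]$ and $T\ne[m]$. Anonymous (2026) analyzes $T=[m-k]$. We write $\mathrm{Acc}(\pi)$ for the expected reward and $\mathrm{Long}(\pi)$ for the probability of a response of length $m$. Define
$$g=\chi_m\chi_T,\qquad h=x_1\chi_T,\qquad z=x_1y_1 .$$
The function $g$ is the agreement gate.

**Policy.** A policy consists of logistic predictors, called *heads*. Each has a dictionary of multilinear monomials in $x$ and the tokens generated so far.

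- The *first head*, with dictionary $\Phi_1$, samples $y_1$.
- The *halting head*, with dictionary $\Phi_H$, decides whether to continue (label $+1$) or stop.
- If it continues, the *long heads*, with dictionaries $\Phi_2,\dots,\Phi_m$, sample $y_2,\dots,y_m$.

The first head *sees the gate* if $x_1g\in\Phi_1$. The halting head *sees the gate* if $g$ or $gz$ lies in $\Phi_H$. We assume throughout that the heads can represent the base policy and cannot represent the short answer.

**Assumption A.** We have $x_1\in\Phi_1$, $\{1,z\}\subseteq\Phi_H$, and $y_{\ell-1}x_\ell\in\Phi_\ell$ for $2\le\ell\le m$. For $f\in\{\chi_T,\chi_m\}$, we have $f\notin\Phi_1$ and $x_1f,\,y_1f\notin\Phi_H$.

**RL objective.** Population STaR obtains $\pi_{n+1}$ by refitting every head on the rewarded responses of $\pi_n$. For a head with feature vector $\phi$ and decision $Y\in\{\pm1\}$, let
$$w_\lambda=\arg\min_w\ \mathbb E_{\pi_n}\big[r\,\mathbf 1\{\text{head is used}\}\,\psi(Y\langle w,\phi\rangle)\big]+\tfrac\lambda2\|w\|^2. \tag{1}$$
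The refitted head is the logistic coarsening $\lim_{\lambda\downarrow0}\sigma(\langle w_\lambda,\phi\rangle)$. Conditioning on $r=1$ would only rescale $\lambda$.

*Remark 1.* Two conventions differ from Anonymous (2026). We split the second position into a halting decision and a sign. Also, where that paper prescribes the policy outside the training support, we use the fitted weights at every context. Our proofs show that the limit exists at every context reached. For the rich features of that paper, the two conventions give the same distribution of responses in every round.

## 4 Theoretical Analysis

### 4.1 From covariate shift to a vote

In the first round, every accepted long response has $g=1$. On these responses, a feature that computes $\chi_\ell$ cannot be told apart from one that computes $\chi_\ell g$.

**Definition 1 (Witnesses and the vote).** For $2\le \ell\le m$, a feature in $\Phi_\ell$ is an *old witness* if it equals $\chi_\ell$ on the trace of every $x$. It is a *new witness* if it equals $\chi_\ell g$ on the trace of every $x$. The *vote policy* starts from $y_1=x_1$ and sets $y_\ell$ to the sign of the sum of all witnesses in $\Phi_\ell$, evaluated on the generated prefix. Ties are broken by fair coins.

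Write $y_j=\zeta_j\chi_j$. A witness at position $\ell$ equals $\chi_\ell$ times a product of earlier $\zeta_j$, with an extra factor $g$ if it is new. Hence the law of $\zeta$ depends on $x$ only through $g$. When $g=1$, the vote reproduces the trace.

Let $\nu$ be the probability that the vote answers correctly when $g=-1$. We call the vote *corrective* if $\nu=1$, or if on $g=-1$ it ties at position $m$ and at no earlier position. In the second case $\nu=1/2$.

Lemma 2 shows that the first refit is exactly the vote policy. For example, let $T=[m-k]$, and suppose the final witnesses are $y_{m-1}x_m$ and $y_{m-k}$, with no new witnesses earlier. The two disagree when $g=-1$, so the refitted model tosses a coin there. The second round then receives correct long responses that $\pi_0$ could never produce.

### 4.2 Perfect generalization without noise

**Main result.** We first give every head all monomials up to a common degree.

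**Theorem 1 (Degree threshold).** *Let $D\ge2$, $k\ge1$, $m-k\ge D+2$ and $T=[m-k]$. Let each dictionary consist of all monomials of degree at most $D$ in $x$ and the preceding tokens.*

*i) If $k\le D$, then $\mathrm{Acc}(\pi_n)\to3/4$ and $\mathrm{Long}(\pi_n)\to1/2$.*

*ii) If $k>D$ and $m\ge m_0(D)$, then for every $n\ge1$,*
$$\mathrm{Long}(\pi_n)=\frac{2^{n-1}p}{1-p+2^{n-1}p},\qquad \mathrm{Acc}(\pi_n)=\frac{1+\mathrm{Long}(\pi_n)}2\longrightarrow1 .$$
*The constant $m_0(D)$ depends only on $D$. For $D\in\{2,3\}$ the condition $m\ge m_0(D)$ is not needed.*

*iii) If $k>D$ and each long head is restricted to monomials in $(x,y_{\ell-1})$, then $\mathrm{Acc}(\pi_n)=1/2$ for all $n$.*

Raising the degree can therefore lower the accuracy. A halting head that sees the gate stops all long responses on $g=-1$, so the vote is never used there. Theorem 1 follows from a count of witnesses and the next result.

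**Theorem 2 (General dictionaries and targets).** *Under Assumption A:*

*i) If the halting head sees the gate, then $\mathrm{Acc}(\pi_n)\to3/4$ and $\mathrm{Long}(\pi_n)\to1/2$.*

*ii) If it does not and the vote is corrective, both quantities tend to $1$. If the first head does not see the gate either, then for $n\ge2$ we have $\mathrm{Long}(\pi_n)=q_n$ and $\mathrm{Acc}(\pi_n)=(1+q_n)/2$, where*
$$\operatorname{odds}(q_n)=(1+\nu)\,2^{n-2}\operatorname{odds}(p). \tag{2}$$
*When $\nu=1$, this also holds for $n=1$.*

*iii) Suppose the halting head does not see the gate and $\nu=0$. Then $\mathrm{Acc}(\pi_n)\to3/4$ if the first head sees the gate. Otherwise $\mathrm{Acc}(\pi_n)=1/2$ for all $n$.*

*iv) Suppose instead that $\pi_0$ independently flips the last sign of the trace with probability $\varepsilon_0\in(0,1)$. If $\Phi_m$ has a new witness, then $\mathrm{Acc}(\pi_n)\to1$, whichever heads see the gate.*

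Parts i) and iv) extend Propositions 1(i) and 2 of Anonymous (2026). The linear class of their Proposition 1(ii) cannot represent the second token of the trace, so it falls outside Assumption A. The only noiseless case left undecided has $0<\nu<1$ and a tie before position $m$. Appendices A–C contain the proofs.

### 4.3 Finite samples and gradient descent

In each round, *empirical STaR* draws $K$ fresh prompts and one response per prompt. It replaces the expectation in (1) by the sample average and keeps $\lambda>0$ fixed. For each head it returns any weight vector within distance $\lambda$ of the minimizer.

Let $N$ bound the dictionary sizes, and let $\lambda\le1/2$. The objective is $\lambda$-strongly convex and $N$-smooth, and its minimizer has norm at most $\sqrt{2/\lambda}$. Gradient descent from zero therefore finds such a vector in $O((N/\lambda)\log(1/\lambda))$ steps.

**Assumption B.**
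1. Neither the first head nor the halting head sees the gate.
2. Apart from the pair $1,z$, the halting features restrict to distinct parities on $z=1$. No product of two of these restrictions equals $h$.
3. There are no new witnesses before position $m$. At position $m$, there are at least as many new witnesses as old ones.

**Theorem 3 (Finite-sample transfer).** *Suppose Assumptions A and B hold, and let $p,\varepsilon,\delta\in(0,1/2]$. Set $R=\lceil\log_2(1/(p\varepsilon))\rceil+2$. There are choices*
$$K=N^4(p\varepsilon)^{-O(1)}\log(mN/\delta),\qquad 1/\lambda=\mathrm{poly}(m,N,1/p,1/\varepsilon,1/\delta),$$
*independent of $T$, for which $R$ rounds of empirical STaR give accuracy at least $1-\varepsilon$ with probability at least $1-\delta$. All exponents are absolute constants.*

**Corollary 1 (Linear size, uniformly in $k$).** *Take*
$$\Phi_1=\{x_j\}_{j\le d},\quad \Phi_H=\{1\}\cup\{y_1x_j\}_{j\le d},\quad \Phi_\ell=\{x_j\}_{j\le d}\cup\{y_j\}_{j<\ell}\cup\{y_{\ell-1}x_\ell\}.$$
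*For $T=[m-k]$ and every $1\le k\le m-4$, Theorem 3 applies with $N\le2d$.*

These dictionaries do not depend on $k$, and they are subsets of those of Tsilivis et al. (2026).

The target $\chi_{m-k}$ is itself a token of the trace, which Anonymous (2026) notes as a limitation of the setting. To go beyond it, define the *trace degree* of $T$ as the least degree of a monomial in $(x,y_{<m})$ that equals $\chi_T$ on every trace. It is at most $|T\triangle[m]|+2$ and can be far smaller. If $T$ is a union of $j$ intervals in $[m]$, it is at most $2j+1$.

**Corollary 2 (General targets).** *For every $D\ge2$, there are dictionaries of size $d^{O(D)}$ such that Theorem 3 applies to every $T\notin\{\{1\},[m]\}$ of trace degree at most $D$.*

*Remark 2.* For statistical query learners, the exponent must grow linearly in $D$, by the classical argument of Blum et al. (1994). For $D\ge3$, the $\binom m{D-2}$ targets $[m]\cup A$ with $A\subseteq[d]\setminus[m]$ and $|A|=D-2$ have trace degree at most $D$. Answer each $[-1,1]$-valued query $f_0(x)+\chi_T(x)f_1(x)$ by $\mathbb Ef_0$. By Parseval's identity, this violates tolerance $\tau$ for at most $\tau^{-2}$ targets. Likewise, the output policy has accuracy at least $(1+\tau)/2$ for at most $\tau^{-2}$ targets. A deterministic learner reaching this accuracy on all of them needs at least $\tau^2\binom m{D-2}-1$ queries, even if it knows $\pi_0$.

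## 5 Limitations & Discussion

We analyze linear heads that are refitted with a penalty centered at zero. The equal weights in the vote come from this choice. We make no claim about warm-started policy gradients or transformers. Theorem 3 covers fewer dictionaries than Theorem 2, and its exponents are not optimized.

Within this model, the covariate shift created by the reward has two effects. It tells the halting head where the old CoT works, which produces the $3/4$ plateau. It also leaves the long heads undetermined where the old CoT fails, which produces exploration. With a corrective vote, transfer is complete exactly when the halting head cannot use the first signal.

## A Next-Token Prediction on the Accepted Distribution

### A.1 Coarsenings on the training support

**Lemma 1 (Moment matching; Anonymous, 2026).** *Let $f$ be a $[0,1]$-valued function of the context with $\mathbb E[(f-\mathbf 1\{Y=1\})\phi]=0$ under a head's training distribution. Suppose that, on the training support, $f$ is a pointwise limit of logistic predictors. Then the refitted head equals $f$ on that support.*

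*Proof.* By the moment condition, the unpenalized risk is a constant plus $\mathbb E\,\mathrm{kl}(f,\sigma(\langle w,\phi\rangle))$. By the limit condition, this second term has infimum zero. The risk of $w_\lambda$ is at most the risk of any fixed $w$ plus $\lambda\|w\|^2/2$, so it tends to the infimum. The support is finite, so the divergence tends to zero at each of its points. ∎

We will use the following consequence, which we call *reproduction*. Suppose every input has an accepted long response, and each next-token law of the accepted long responses is a pointwise limit of logistic predictors. Then the refitted long heads generate exactly these laws. Indeed, by induction on the position, they never leave the training support.

### A.2 The long heads

**Lemma 2.** *Suppose the accepted long responses are the traces of inputs uniform on $\{g=1\}$, with total mass $\beta>0$. Then the refitted long heads equal the vote policy at every context.*

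*Proof.* At position $\ell$ the label is $\chi_\ell$. The label times a feature is a parity of $x$. On $\{g=1\}$, this parity is identically $1$ for a witness and has mean zero otherwise.

Let $W\ge1$ be the number of witnesses. Give each witness weight $\omega$ and every other feature weight zero. All training margins equal $W\omega$, so the gradient of (1) vanishes in the non-witness coordinates. It vanishes in the witness coordinates when
$$\beta\,\sigma(-W\omega)=\lambda\omega .$$
This equation has a unique solution $\omega_\lambda>0$, which gives the minimizer by strict convexity. Also $\omega_\lambda\to\infty$ as $\lambda\downarrow0$. At any context, the score is $\omega_\lambda$ times the sum of the witnesses. ∎

### A.3 The first head and the halting head

Call a policy *regular* if it has the following form.

- It draws $z=1$ with probability $\alpha(g)\in(0,1)$.
- It continues with probability $c(g)\in[0,1)$ if $z=1$, and always stops if $z=-1$.
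- A long response on input $x$ is correct with probability $v(g)$.
- The function $\alpha$ is constant unless the first head sees the gate, and $c$ is constant unless the halting head does.

The base policy is regular, with $\alpha=(1+p)/2$, $c=2p/(1+p)$, $v(1)=1$ and $v(-1)=0$.

An accepted response is long, short with $z=1$, or short with $z=-1$. Given $x$, these three types have probabilities
$$M_L=\alpha cv,\qquad M_+=\alpha(1-c)\mathbf 1\{h=1\},\qquad M_-=(1-\alpha)\mathbf 1\{h=-1\}. \tag{3}$$
By Assumption A and $T\neq[m]$, the parities $g,h,gh$ are nonconstant. Thus $g$ and $h$ are independent uniform signs. Writing $\langle\cdot\rangle$ for the average over $g$,
$$\mathrm{Acc}=\tfrac12+\langle\alpha c\,(v-\tfrac12)\rangle,\qquad \mathrm{Long}=\langle\alpha c\rangle. \tag{4}$$

**Lemma 3.** *After refitting a regular policy, the first head and the halting head keep the regular form. Their odds are multiplied by the following factors.*

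| | head sees the gate | head does not |
|---|---|---|
| $\operatorname{odds}(\alpha(g))$ | $1+c(g)(2v(g)-1)$ | $1+\langle c(2v-1)\rangle$ |
| $\operatorname{odds}(c(g))$ | $2v(g)$ | $2\langle\alpha v\rangle/\langle\alpha\rangle$ |

*Proof.* Multiply the first head's label and features by $x_1$, so that its label is $z$. Every feature of either head then has the form $\chi_A$ or $\chi_Az$. Call it active if $\chi_A\in\{1,g\}$. By Assumption A, inactive features have $\chi_A\notin\{1,g,h,gh\}$.

Fix $\lambda$ and minimize (1) over the active coordinates only. The resulting score depends only on $(g,z)$, and the masses (3) depend only on $(g,h)$. Each inactive partial derivative is therefore a sum of terms $\mathbb E[\chi_AF(g,h)]=0$, so this point is the full minimizer. Hence the score depends only on $(g,z)$ at every context, and we may replace the indicators in (3) by $1/2$. Each of the four cells $(g,z)$ has positive mass.

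Apply Lemma 1 to these cells. For the first head, take the accepted frequency of $z=1$. For the halting head, take $0$ on $z=-1$ and the accepted frequency of continuing on $z=1$. Compute each frequency separately for each $g$ if the head sees the gate, and pool over $g$ otherwise.

These candidates match the moments, because the active features are constant on each pool. They are also limits of logistic predictors. The active features span the required functions of $g$, and adding a large multiple of $z-1$ suppresses continuation on $z=-1$.

The new odds are therefore
$$\frac{\alpha cv+\alpha(1-c)/2}{(1-\alpha)/2}\qquad\text{and}\qquad\frac{\alpha cv}{\alpha(1-c)/2},$$
with numerator and denominator averaged in the pooled case. This gives the table. ∎

If neither head sees the gate, these ratios preserve the form
$$\alpha=\frac{1+q}2,\quad c=\frac{2q}{1+q},\qquad\text{with}\quad \operatorname{odds}(q_{n+1})=2\langle v_n\rangle\operatorname{odds}(q_n),\quad q_0=p. \tag{5}$$

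## B The RL Recursion: Proof of Theorem 2

In each case, regularity follows by induction from Lemma 3 and the description of the long heads below.

**i)** Since $v_0(-1)=0$, Lemma 3 gives $c_n(-1)=0$ for all $n\ge1$. Lemma 2 then applies in every round, so $v_n(1)=1$. The odds of $c_n(1)$ double in each round. For $n\ge1$, the odds of $\alpha_n(1)$ grow by a factor of at least $1+c_n(1)/2$. Hence $\alpha_n(1)c_n(1)\to1$, and (4) gives the limits.

**ii)** By Lemma 2, $v_1(1)=1$ and $v_1(-1)=\nu>0$. Since $c_1$ is a positive constant, every input has accepted long responses in round 2. We claim that their next-token laws are limits of logistic predictors.

If $\nu=1$, these are the laws of the vote policy, and the claim holds by Lemma 2.

Otherwise, the tokens before position $m$ are given by untied votes, and the accepted last token is $\chi_T$. Consider the vector of the $W$ final witnesses, multiplied by $\chi_m$. It equals $\mathbf 1$ when $g=1$. When $g=-1$, it equals a fixed $u\in\{\pm1\}^W$, and the tie means $u\perp\mathbf 1$. The weights $t(\mathbf 1-u)$ give the score $tW\chi_mg=tW\chi_T$. Letting $t\to\infty$ proves the claim.

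By reproduction and induction, $v_n\equiv1$ for $n\ge2$. From then on, the odds of $c_n$ double, and those of $\alpha_n(g)$ are multiplied by $1+c_n$. Both probabilities tend to $1$, and (4) gives the limits. Formula (2) follows from (5), since $2\langle v_n\rangle$ takes the successive values $1,\,1+\nu,\,2,\,2,\dots$

**iii)** Lemma 2 applies in every round, so $v_n(1)=1$ and $v_n(-1)=0$. If the first head does not see the gate, both factors in Lemma 3 equal $1$, and the accuracy stays at $1/2$.

Otherwise, the odds of $\alpha_n(\pm1)$ are multiplied by $1\pm c_n$, so $\alpha_n(1)\ge\alpha_n(-1)$. The odds of $c_n$ are multiplied by $2\alpha_n(1)/(\alpha_n(1)+\alpha_n(-1))\ge1$. Hence $c_n\ge c_0$, which gives $\alpha_n(1)\to1$ and $\alpha_n(-1)\to0$. The factor for $c_n$ then tends to $2$, so $c_n\to1$. By (4), the accuracy tends to $3/4$.

**iv)** Now $v_0(1)=1-\varepsilon_0$ and $v_0(-1)=\varepsilon_0$, so $c_1(\pm1)>0$. On every input, the accepted long response is $(\chi_1,\dots,\chi_{m-1},\chi_T)$. Each of its tokens equals a feature. By reproduction, $v_n\equiv1$ for $n\ge1$. The odds of $c_n(g)$ then double, and those of $\alpha_n(g)$ grow by a factor of at least $1+\min_gc_n(g)$. By (4), the accuracy tends to $1$. ∎

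## C Degree-$D$ Features: Proof of Theorem 1

Write $s=m-k$. Assumption A holds because $s\ge D+2$. If $k\le D$, then $g\in\Phi_H$, and Theorem 2(i) gives part i).

Now let $k>D$. The monomials $g$, $x_1g$ and $gz$ have degrees $k$, $k+1$ and $k+2$, so neither head sees the gate.

For part iii), a new witness in $(x,y_{\ell-1})$ must be $\chi_\ell g$ or $y_{\ell-1}x_\ell g$. Their degrees are at least $\min\{k,s\}>D$. So there are no new witnesses, $\nu=0$, and Theorem 2(iii) applies.

For part ii), it suffices by Theorem 2(ii) to show that $\nu=1$.

**Early positions.** A new witness at position $\ell$ must contain as a factor every $x_i$ with $i>\ell$ that occurs in $\chi_\ell g$. If $\ell\le s$, there are $k>D$ such variables. If $s<\ell\le m-D$, then $\chi_\ell g=\chi_sx_{\ell+1}\cdots x_m$. This requires $m-\ell\ge D$ variables, and at least one more for $\chi_s$. Hence there are no new witnesses up to position $m-D$, and
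$$\zeta_j=1\quad\text{for all } j\le m-D .$$
Fix $x$ with $g=-1$ and any prefix with this property. We show that the final vote is correct.

**Encoding the final witnesses.** A witness at position $m$ has the form $\chi_A\prod_{j\in B}y_j$, with $A\subseteq[m]$ and $B\subseteq[m-1]$. Let $\partial A$ be the set of $j\in[m-1]$ such that exactly one of $j,j+1$ lies in $A$.

The exponent of $x_m$ shows that the witness is old exactly when $m\in A$. Comparing the exponents of $x_j$ and $x_{j+1}$ gives $B=\partial A$ for an old witness and $B=\partial A\,\triangle\,\{s\}$ for a new one. Thus witnesses correspond bijectively to the sets $A\subseteq[m]$ with $|A|+|B|\le D$.

Define the *contribution* of a witness as its value times $\chi_T$. It equals $\prod_{j\in B}\zeta_j$ for a new witness and $-\prod_{j\in B}\zeta_j$ for an old one. We must show that the contributions have a positive sum.

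**Cores.** Let $J=\{1,s,s+1\}\cup\{m-D+1,\dots,m\}$. Call a maximal interval of $A$ *free* if it avoids $J$. A free interval has two boundary points, both in $[m-D]\setminus\{s\}$. It therefore adds its length plus $2$ to the degree, which we call its cost, and it does not affect the contribution.

Deleting all free intervals leaves the *core* of the witness. Every core lies within distance $D$ of $J$, so there are $O_D(1)$ cores.

Let $Z_j$ count the subsets of $[m]\setminus J$ whose maximal intervals have total cost at most $j$, with $Z_j=0$ for $j<0$. Put $t=\lfloor(D-1)/3\rfloor$. Each free interval costs at least $3$, so the following hold uniformly in $k$.

- $Z_{D-1}=\Omega_D(m^t)$ for large $m$, by choosing $t$ isolated points.
- A core of degree $i\ge1$ belongs to $Z_{D-i}-O_D(m^{t-1})$ witnesses. The excluded sets are those that meet the core or are adjacent to it.
- A core of degree $i\ge4$ admits at most $t-1$ free intervals, so it belongs to $O_D(m^{t-1})$ witnesses.

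When $t=0$, we have $Z_{D-1}=1$ and both error terms are exactly zero.

**Counting the vote.** Since $s\ge4$, $k\ge3$ and $s+1\le m-D$, the possible cores of degree at most $3$ are as follows.

| Degree | Contribution $+1$ | Contribution at least $-1$ |
|---|---|---|
| 1 | $y_s$ | none |
| 2 | $y_{s-1}x_s$, $\ y_{s+1}x_{s+1}$ | $y_{m-1}x_m$ |
| 3 | $y_{s-2}x_{s-1}x_s$, $\ x_1y_1y_s$ | $y_{s+2}x_{s+1}x_{s+2}$, $\ y_{m-2}x_{m-1}x_m$ |

The sum of all contributions is therefore at least
$$Z_{D-1}+(2-1)Z_{D-2}+(2-2)Z_{D-3}-O_D(m^{t-1}).$$
This is positive for $m\ge m_0(D)$. If $D\in\{2,3\}$, then $t=0$ and it is always positive. Hence $\nu=1$. ∎

## D Finite Samples: Proof of Theorem 3

We compare the algorithm with an ideal trajectory. The main point is that errors in the first two decisions grow by only an absolute constant per round when measured in $L^2$.

### D.1 Stability of logistic regression

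**Lemma 4.** *Let $G(w)=\sum_i\beta_i\psi(\langle w,\phi_i\rangle)+\frac\lambda2\|w\|^2$, where $\beta_i,\lambda\ge0$, $\|\phi_i\|\le\sqrt N$, and all $\phi_i$ lie in a subspace $V$. Let $w,w^\circ\in V$, and suppose $\nabla^2G(w^\circ)\succeq\mu I$ on $V$ with $\mu>0$. If $\gamma:=\|\nabla G(w)-\nabla G(w^\circ)\|$ satisfies $3\gamma/\mu\le1/\sqrt N$, then $\|w-w^\circ\|\le3\gamma/\mu$.*

*Proof.* Within distance $1/\sqrt N$ of $w^\circ$, each margin moves by at most $1$. Since $|\psi'''|\le\psi''$, the Hessian there is at least $\mu/e$ on $V$. Integrating along the segment from $w^\circ$ to $w$ gives $\gamma\ge(\mu/e)\min\{\|w-w^\circ\|,1/\sqrt N\}$. The bound on $\gamma$ forces the minimum to be its first argument. ∎

Comparison with $w=0$ shows that every minimizer of (1), population or empirical, satisfies
$$\lambda\|w\|\le\sqrt{2\lambda}. \tag{6}$$

### D.2 The ideal trajectory and the induction

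Let $a$ and $b\ge a\geq 1$ be the numbers of old and new final witnesses. By the proof of Lemma 2, the first population refit at level $\lambda$ has margin $(b+ag)\omega_\lambda$ toward $\chi_T$ on the trace. Put $\nu_\lambda=\sigma((b-a)\omega_\lambda)\ge1/2$.

The ideal policy at round $n$ is given by (5), with $v_n^\circ(1)=1$ and
$$v_0^\circ(-1)=0,\qquad v_1^\circ(-1)=\nu_\lambda,\qquad v_n^\circ(-1)=1\quad(n\ge2).$$
Its long responses follow the trace up to position $m-1$. A superscript $\circ$ marks ideal quantities. The choice of $R$ gives $1/\varepsilon\le\operatorname{odds}(q_R)\le8/\varepsilon$. Hence, for $n\le R$,
$$q_n\ge p,\qquad 1-q_n\ge\varepsilon/9,\qquad 1-q_R\le\varepsilon. \tag{7}$$

**Parameters.** Take a large absolute constant $C$ and then a small absolute constant $\theta$. Set
$$\tau=\frac{\theta(p\varepsilon)^2}{N^2C^R},\qquad \eta_n=\frac{C^nN\tau}{p\varepsilon},\qquad \rho=\frac{C\sqrt\lambda}{p\varepsilon},\qquad K=\Big\lceil\frac2{\tau^2}\log\frac{24(m+1)N^2R}\delta\Big\rceil .$$
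Choose $\lambda\le\tau^2$ small enough that $KRm\rho\le\delta/2$ and $m\rho\le\varepsilon/4$. These choices have the orders stated in the theorem. For $n\le R$ we have $N\tau\le N\eta_n\le\theta p\varepsilon$, which gives all the smallness conditions used below.

**Induction hypothesis.** We show that the learned policy at round $n$ has the following properties.

- (a) The logit of $z=1$ and the logit of continuing given $z=1$ differ from their ideal values by functions $\xi_1,\xi_H$. Each has $L^2$ norm at most $\eta_n$ and supremum norm at most $\sqrt N\eta_n$.
- (b) On every input, each of the following decisions has probability at most $\rho$, provided none occurred earlier: continuing when $z=-1$, leaving the trace at a position $2\le\ell<m$, and a wrong token at position $m$ where $v_n^\circ=1$.
- (c) If $n=1$, the final margin on $g=-1$ is within $\eta_1$ of $(b-a)\omega_\lambda$.

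At $n=0$ the policy is the ideal one. Assume the hypothesis at some $n<R$.

**The sample.** Overwrite the decisions in (b) by their intended values. This changes the batch with probability at most $Km\rho$. Let $M_L,M_+,M_-$ be the masses (3) of the modified policy, and put $\Delta=|\xi_1|+|\xi_H|+\eta_n$. Then $\|\Delta\|_2\le3\eta_n$ and $\|\Delta\|_\infty\le1/2$. Since $\log\sigma$ is $1$-Lipschitz, each of the three masses satisfies
$$|M-M^\circ|\le2\Delta M^\circ,\qquad M\ge M^\circ/2. \tag{8}$$

We now write each head's features as a vector $\phi(x)$ of parities.

- For the first head, multiply the features by $x_1$.
- For the halting head, restrict them to $z=1$ and merge the features $1$ and $z$.
- For a long head, evaluate them on the trace and multiply by the label, which is $\chi_\ell$ for $\ell<m$ and $\chi_T$ for $\ell=m$.

Each such vector has a coordinate equal to $1$.

Consider the statistics $\mathbf 1\{\text{type}\}\,\phi_i\phi_j$ and $\mathbf 1\{\text{type}\}\,\phi_i\phi_jg$, over all heads, the three types, and all $i,j$. There are at most $6(m+1)N^2$ of them. By Hoeffding's inequality, all their sample means are within $\tau$ of their expectations, except with probability $\delta/(2R)$.

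We work on the event that this holds and that the batch was not changed. It fails with probability at most $\delta/R$. Sample means are denoted by $\widehat{\mathbb E}$.

### D.3 The long heads

Let $\Omega=\{g=1\}$ if $n=0$, and let $\Omega$ be the whole cube otherwise. Then $M_L^\circ\ge p/2$ on $\Omega$, and all accepted long samples lie in $\Omega$.

Let $w^\circ$ minimize (1) under the ideal policy. Since $M_L^\circ$ depends only on $g$, the orthogonality argument of Lemma 3 shows that $w^\circ$ is supported on coordinates with $\phi_j\in\{1,g\}$. Write $f(g)$ for its margin, $u(g)=\sigma(-f(g))$, and $\bar u=\max_\Omega u$.

**The ideal margins.** We claim that $u\ge\bar u/2$ on $\Omega$. This is immediate if $n=0$. If $\ell<m$, Assumption B3 makes $f$ constant on the whole cube.

In the remaining case, the old witnesses share a weight $\omega$. Stationarity gives
$$2\lambda\omega=M_L^\circ(1)u(1)-M_L^\circ(-1)u(-1),\qquad\text{where}\quad 1\le M_L^\circ(1)/M_L^\circ(-1)\le2 .$$
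If $\omega<0$, then $u(1)>u(-1)$ and the right side is positive, a contradiction. So $\omega\ge0$, and $u(1)\le u(-1)\le2u(1)$. This proves the claim.

Stationarity in a constant coordinate and (6) give $\mathbb E[M_L^\circ u]\le\sqrt{2\lambda}$. Therefore
$$\bar u\le4\sqrt{2\lambda}/p\le1/2. \tag{9}$$

**Curvature.** Let $V=\operatorname{span}\{\phi(x):x\in\Omega\}$. By stationarity, $V$ contains both $w^\circ$ and the empirical minimizer $w^*$. A vector in $V$ gives equal weights to parities that coincide on $\Omega$, and parities that differ on $\Omega$ are orthogonal there. Thus $\mathbb E[\mathbf 1_\Omega\langle w,\phi\rangle^2]\ge\|w\|^2/2$ for $w\in V$. Since $\psi''(f)=u(1-u)\ge\bar u/4$ on $\Omega$, the ideal Hessian at $w^\circ$ is at least $p\bar u/16$ on $V$.

**Perturbation.** By (8), the sampled statistics of type $L$ are within $\eta'=\tau+6\eta_n$ of their ideal values. For $n=0$ we take $\eta'=\tau$.

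Both $u\mathbf 1_\Omega$ and $u(1-u)\mathbf 1_\Omega$ have the form $u_0+u_1g$ with $|u_0|+|u_1|\le\bar u$. So each entry of the empirical gradient and Hessian at $w^\circ$ is within $\bar u\eta'$ of its ideal value. The empirical gradient has norm at most $\sqrt N\bar u\eta'$. The empirical Hessian is at least $\bar u(p/16-N\eta')\ge p\bar u/32$ on $V$. Lemma 4 gives
$$\|w^*-w^\circ\|\le96\sqrt N\eta'/p .$$

Including the optimization error, the learned margin on the trace of every input is within $96N\eta'/p+\sqrt N\lambda\le1$ of $f(g)$. With (9), this proves (b) for the long heads at round $n+1$. When $n=0$, the margin error is at most $\eta_1$, which proves (c).

### D.4 The first head and the halting head

For the first head, let $P=M_L+M_+$ and $Q=M_-$ be the masses of the labels $+1$ and $-1$. For the halting head on $z=1$, let $P=M_L$ and $Q=M_+$. Let $G$ be the corresponding unpenalized empirical loss. By Assumptions A, B1 and B2, the coordinates of $\phi$ are distinct parities, and none of them is $g$, $h$ or $gh$.

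**Near-stationarity.** Let $w^*$ be the penalized empirical minimizer. Let $\bar w=w^*$, except that for the halting head the weights $w_0^*,w_z^*$ of $1$ and $z$ are added together. We claim that
$$\|\nabla G(\bar w)\|\le3\sqrt{N\lambda}. \tag{10}$$
For the first head this follows from (6).

For the halting head, put $S=\widehat{\mathbb E}[\mathbf 1\{\text{type }-\}\,\sigma(\text{score})]$. The stationarity equations for $w_0^*$ and $w_z^*$ are
$$\partial_0G+S+\lambda w_0^*=0,\qquad \partial_0G-S+\lambda w_z^*=0 .$$
Subtracting them and using (6) gives $S\le\sqrt{2\lambda}$. Stationarity in any coordinate then gives $|\partial_jG|\le S+\sqrt{2\lambda}\le3\sqrt\lambda$. This proves (10).

**Gradient at the ideal point.** Let $w^\circ$ put weight $\Lambda=\log(\mathbb EP^\circ/\mathbb EQ^\circ)$ on the constant coordinate and zero elsewhere. This is the ideal logit at round $n+1$. By (5) and (7),
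$$\kappa:=\sigma(\Lambda)\sigma(-\Lambda)\ge p\varepsilon/36 .$$

The ideal gradient $\mathbb E[(\sigma(\Lambda)Q^\circ-\sigma(-\Lambda)P^\circ)\phi]$ is zero. Its constant coordinate vanishes by the choice of $\Lambda$, and the others vanish by orthogonality.

The functions $\sigma(\Lambda)Q^\circ$ and $\sigma(-\Lambda)P^\circ$ are nonnegative, depend only on $(g,h)$, and have mean $\kappa\,\mathbb E[P^\circ+Q^\circ]\le\kappa$. Each is therefore at most $4\kappa$ pointwise. By (8), replacing $P^\circ,Q^\circ$ by $P,Q$ changes their difference by at most $16\kappa\Delta$. Bessel's inequality and the sampling bound now give
$$\|\nabla G(w^\circ)\|\le48\kappa\eta_n+2\sqrt N\tau. \tag{11}$$

**Curvature.** We have $\mathbb E[(P^\circ+Q^\circ)\phi\phi^\top]\succeq I/8$. For the first head, this holds because $P^\circ+Q^\circ=q_nv_n^\circ+(1-q_n)/2\ge1/4$ pointwise. For the halting head, Assumption B2 gives $\mathbb E[\mathbf 1\{h=1\}\phi\phi^\top]=I/2$. The matrix is then at least $(q_n\min v_n^\circ+(1-q_n)/4)I\succeq I/8$. Both bounds use $p\le1/2$ when $n=0$, and $v_n^\circ\ge1/2$ otherwise.

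By (8) and the sampling bound,
$$\nabla^2G(w^\circ)\succeq\kappa\,(1/16-3N\tau)\,I\succeq(\kappa/32)\,I .$$
Lemma 4, with (10) and (11), gives
$$\|\bar w-w^\circ\|\le\frac{96}\kappa\big(48\kappa\eta_n+5\sqrt N\tau\big)\le\frac C2\,\eta_n .$$
The optimization error adds at most $2\lambda\le\eta_n$. The coordinates of $\phi$ are orthonormal and bounded by $1$, so (a) holds at round $n+1$.

**Continuing when $z=-1$.** The same estimate shows that, under $w^*$, all halting scores on $z=-1$ lie within $1$ of $w_0^*-w_z^*$. By (7) and (8), the sample frequency of type $-$ is at least $(1-q_n)/8-\tau\ge\varepsilon/100$. Allowing a further factor $e$ for the optimization error, the continuation probability is at most $100e^3S/\varepsilon\le\rho$ on every input. This completes the induction.

### D.5 Final accuracy

All $R$ rounds succeed with probability at least $1-\delta$. Since $R\ge2$, the ideal accuracy at round $R$ is $(1+q_R)/2$. By (7), (8) and (b), the learned accuracy is at least
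$$1-\varepsilon/2-6\eta_R-m\rho\ge1-\varepsilon .\qquad∎$$

## E Proofs of the Corollaries

**Corollary 1.** The first dictionary is linear and the halting dictionary has degree at most $2$. Since $\deg\chi_T\ge4$ and $\deg h\ge3$, Assumption A holds.

For B1, note that $\deg(x_1g)\ge2$ and $\deg(gz)\ge3$. Also $g\notin\Phi_H$, because every nonconstant halting feature contains $y_1$.

For B2, the restrictions are $1$ and $x_1x_j$ for $j\ge2$. Their pairwise products have degree at most $2$, so none equals $h$.

For B3, let $\ell<m$. The parity $\chi_\ell g$ involves both $x_1$ and $x_m$, and no feature of $\Phi_\ell$ does on the trace. At position $m$, the only old witness is $y_{m-1}x_m$ and the only new witness is $y_{m-k}$. ∎

**Corollary 2.** Take $\Phi_1=\{x_1\}$, $\Phi_H=\{1,z\}$, and $\Phi_\ell=\{y_{\ell-1}x_\ell\}$ for $2\le\ell<m$. Let $\Phi_m$ contain one representing monomial for each parity of trace degree at most $D$, using $y_{m-1}x_m$ for $\chi_m$. Then $N\le(2d)^D$.

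Since $g$, $h$ and $gh$ are nonconstant, Assumptions A, B1 and B2 hold. There are no new witnesses before position $m$, and there is exactly one witness of each kind at position $m$. This gives B3. ∎
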